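# Fair Division with One Nonadditive Agent: A Tight Sharing Threshold for EF1 and PO

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive valuations guarantee an allocation that is envy-free up to one good (EF1) and Pareto optimal (PO). We determine what remains of this guarantee when one of $n$ agents has an arbitrary strictly increasing valuation and the others are additive.

For indivisible goods, it fails with three agents. For every $k$, we give an instance with two additive agents and one submodular agent, all strictly increasing, in which every allocation that is envy-free up to $k$ goods (EF$k$) is strictly Pareto dominated.

The guarantee returns, for every $n\ge2$ and any number of goods, if the additive agents may share $n-2$ goods among themselves. They then envy nobody, and the nonadditive agent, who values only whole goods, is EF1. The outcome is PO among all allocations in which additive agents may share goods. For this notion of efficiency, $n-2$ is optimal for every $n$, even under EF$k$.

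The same method gives an envy-free and PO allocation of divisible goods when the nonadditive utility is continuous and strictly increasing, without any convexity assumption. It also gives an EF$\lceil 2n^2\rho\rceil$ and PO allocation without sharing when no additive agent values a good above $\rho$ times her average. Finally, deciding whether an EF1 and PO allocation exists is NP-hard for three agents with succinctly represented, strictly increasing submodular valuations, two of them additive. This answers a question of Teh (2026).

## 1 Introduction

A basic aim in dividing goods is to leave neither envy nor unexploited gains from trade. With indivisible goods some envy is unavoidable, so the usual target is an allocation that is *envy-free up to one good* (EF1) and *Pareto optimal* (PO). Caragiannis et al. [7] proved that this target can always be met when all valuations are additive.

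Their theorem does not extend to submodular valuations [8, 13]. Teh [18] showed that strictly positive marginal values do not repair it: two agents with strictly increasing valuations always have an EF1 and PO allocation of seven goods, but not always of eight. Each of these submodular counterexamples has two nonadditive agents.

In the other direction, Chandramouleeswaran and Nimbhorkar [8, Theorem 2] proved existence for one monotone submodular agent together with any number of *identical* additive agents. Identical additive agents have nothing to gain by trading with one another, so their result leaves the following question.

> *Are fairness and efficiency compatible when one agent has an arbitrary strictly increasing valuation and the others have arbitrary additive valuations?*

Our first result gives a negative answer for indivisible goods. For every $k$, there is an instance with two additive agents and one submodular agent, all strictly increasing, that has no PO allocation which is envy-free up to $k$ goods (EF$k$). Thus additivity in the theorem of Caragiannis et al. cannot be weakened to submodularity for even one agent. By [8, Theorem 2], such an example needs at least three agents.

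Our second result shows that the obstruction comes from indivisibility, and measures it exactly. Suppose that the $n-1$ additive agents may split goods among themselves, while the nonadditive agent receives and values only whole goods. In this model, there is always a PO allocation with at most $n-2$ shared goods in which the additive agents are envy-free and the nonadditive agent is EF1. For every $n\ge3$, sharing $n-3$ goods is insufficient, even for EF$k$.

The proof builds a *menu* of bundles from the additive valuations alone and lets the remaining agent choose from it. It has two further consequences.

- **Divisible goods.** An envy-free and PO allocation exists whenever the one nonadditive utility is continuous and strictly increasing. Her preferences need not be convex.
- **Indivisible goods without sharing.** Suppose that no good carries more than an $\varepsilon$ fraction of an additive agent's total value. Then some PO allocation is envy-free for the nonadditive agent and envy-free up to a factor $1-2n^2\varepsilon$ for the others.

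Our third result concerns complexity. Teh [18, Section 6] asked whether deciding the existence of an EF1 and PO allocation is NP-hard for three agents whose valuations are all strictly increasing. We prove that it is, even when two valuations are additive and the third is submodular.

The counterexample is in Section 3, and the menu and sharing threshold are in Section 4. Section 5 treats small goods, and Section 6 contains the reduction.

### 1.1 Related Work

EF1 originates in the work of Lipton et al. [12] and Budish [6]. Beyond additivity, it is compatible with PO for matroid-rank valuations [3], common-weight matroid-rank valuations [13], and identical strictly increasing valuations [15].

The closest predecessor of our existence results is [8, Theorem 2]. Its proof also lets the nonadditive agent optimize subject to lower bounds for the others, and it compares bundles through their common valuation. With distinct additive valuations, we need a fixed point to choose the bounds and an exchange argument to compare bundles. Some assumption on the nonadditive agent is necessary: with zero marginals, one XOS agent and one additive agent need not have an EF$k$ and PO allocation [8, Lemma 4.2].

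For divisible goods, Varian [19] obtained envy-free and efficient allocations under convex preferences. Without convexity, they can fail to exist [14, 19]. There are also existence theorems that replace convexity by conditions on the whole profile [10, 19]. Sandomirskiy and Segal-Halevi [16] study the minimization of sharing when all agents are additive. In their setting, $n-1$ shared goods are necessary and sufficient for exact envy-freeness and efficiency. Bei, Liu, and Lu [2] consider goods that only some agents regard as divisible.

Fair division with a *secretive* agent, whose preferences are not consulted, goes back to Woodall [21]. For indivisible goods, see [1, 11]. There the secretive agent chooses one part of a fixed partition, and the outcome need not be efficient. Our larger menu is what secures PO.

Earlier three-agent hardness results for EF1 and PO use zero marginals and two nonadditive agents [8, 18]. Bu and Tao [5] classify the corresponding problems for exact envy-freeness.

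## 2 Preliminaries

There are $n\ge2$ agents, numbered $0,\dots,n-1$, and a set $M$ of $m$ goods. Agent $i$ has a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\varnothing)=0$. The agents in $I=\{1,\dots,n-1\}$ are *additive*, meaning that $v_i(S)=\sum_{g\in S}v_i(g)$. We assume $v_i(M)>0$ for each of them. Agent 0 is *strictly increasing*, meaning that $v_0(S)<v_0(T)$ whenever $S\subsetneq T$.

A *weighted coverage* valuation has the form $v(S)=\sum_{T\subseteq M:\,T\cap S\ne\varnothing}c_T$ with all $c_T\ge0$. Such valuations are submodular. An *allocation* is an ordered partition $X=(X_0,\dots,X_{n-1})$ of $M$.

**Definition 2.1 (EF$k$).** An allocation is *EF$k$* if, for all distinct $i,j$, there is $K\subseteq X_j$ with $|K|\le k$ and $v_i(X_i)\ge v_i(X_j\setminus K)$. It is *envy-free* if $K=\varnothing$ always suffices.

**Definition 2.2 (Pareto notions).** An outcome *Pareto dominates* another if no agent is worse off and some agent is better off. The domination is *strict* if every agent is better off. An outcome is *PO* if no outcome of the same model dominates it.

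We identify a set with its indicator vector and extend the additive valuations linearly to $[0,1]^M$. Inequalities between vectors are coordinatewise, and $\odot$ denotes the coordinatewise product. A *division* is a tuple $x=(x_i)_{i\in I}$ of nonnegative vectors with $\sum_i x_i\le\mathbf 1$. It is *efficient* if no division $x'$ with $\sum_i x'_i\le\sum_i x_i$ Pareto dominates it for the agents in $I$.

**Definition 2.3 (Shared allocations).** A *shared allocation* $(S,x)$ gives agent 0 a set $S\subseteq M$ and gives the others a division with $\sum_i x_i=\mathbf 1_{M\setminus S}$. A good is *shared* if at least two agents receive a positive part of it. The sets of *whole goods* are $W_0=S$ and $W_i=\{g:x_i(g)=1\}$ for $i\in I$.

The shared allocation is *EF$k$* if, for all distinct $i,j$, agent $i$'s utility is at least $v_i(W_j\setminus K)$ for some $K$ with $|K|\le k$. It is *PO* if no shared allocation dominates it, regardless of how many goods that allocation shares.

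Our lower bound uses this weak form of EF$k$. Our upper bound gives the additive agents full envy-freeness, with fractions included.

## 3 A Three-Agent Counterexample with One Nonadditive Agent

We begin with indivisible goods and no sharing.

**Theorem 3.1.** *For every $k\ge1$, there is a three-agent instance with $O(k^3)$ goods in which every EF$k$ allocation is strictly Pareto dominated. All three valuations are integer-valued and strictly increasing. Two are additive, and the third is a weighted coverage valuation.*

We specify agent 0 by a short list of priorities. The next lemma converts such a list into a valuation. It is a version of the representation of set orders by belief functions [20].

**Lemma 3.2.** *Let $\mathcal U_1,\dots,\mathcal U_t\subseteq2^M$ be closed under supersets, with $\mathcal U_t=2^M$. Define the tier of $S$ to be the least $j$ with $S\in\mathcal U_j$. There is an integer-valued, strictly increasing, weighted coverage valuation $v$ such that $v(S)>v(T)$ whenever $S$ has a smaller tier than $T$. Given membership tests for the families, $v$ can be evaluated in time polynomial in $m$ and $t$.*

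*Proof.* Put
$$r(S)=(m+1)(t-\operatorname{tier}(S))+|S|,\qquad h(R)=2^{m(r(M)-r(M\setminus R))},$$
and let $v(S)=h(M)-h(M\setminus S)$. The function $r$ is strictly increasing and favors smaller tiers, and $v$ orders bundles exactly as $r$ does. The evaluation bound follows from the formula.

If $R\subsetneq T$, then $h(R)\le2^{-m}h(T)$. Hence $c_T=\sum_{R\subseteq T}(-1)^{|T\setminus R|}h(R)$ is positive. Möbius inversion gives $h(R)=\sum_{T\subseteq R}c_T$, and therefore $v(S)=\sum_{T\cap S\neq\varnothing}c_T$. ∎

*Proof of Theorem 3.1.* We first allow the additive agents some zero values, and remove these at the end.

**Construction.** Set
$$b=10k,\qquad \lambda=20k,\qquad Q=2\lambda b(b-1),\qquad H=100Q.$$
Let $J\ge1000Q$ be an integer. Here we may take $J=1000Q$, and Section 6 will use larger values. The goods are as follows.

| Goods | Number | Value of each to agent 1 | Value of each to agent 2 |
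|---|---|---|---|
| $B^-$ | $2b$ | $2\lambda b$ | $2\lambda b$ |
| $B^+$ | $2b$ | $2\lambda(b+1)$ | $2\lambda(b+1)$ |
| $g^*$ | $1$ | $2Q$ | $3Q$ |
| $G$ | $H-Q+3\lambda$ | $0$ | $1$ |
| $F$ | chosen so that $v_2(M)=2H$ | $4$ | $1$ |
| $A$ | chosen so that $v_1(M)=2J+Q$ | $1$ | $0$ |

Let $B=B^-\cup B^+$. Its total value is $4\lambda b(2b+1)\le5Q$. Consequently,
$$0<|F|<H,\qquad |F\cup G|\ge H+92Q,\qquad |A|\ge2J-406Q>J+8Q. \tag{1}$$
For $J=1000Q$, there are $O(Q)=O(k^3)$ goods.

Obtain $v_0$ from Lemma 3.2 using the families
$$
\begin{aligned}
\mathcal U_1&=\{S:|S\cap(F\cup G)|\ge H+k\},\\
\mathcal U_2&=\{S:v_1(S\cap(A\cup F))\ge J+5k\},\\
\mathcal U_3&=\{S:v_1(S)\ge J-Q/4\ \text{ and }\ v_2((B\cup F)\setminus S)\le Q/4\},\\
\mathcal U_4&=\{S:|S\cap A|\ge J-Q-9k\ \text{ and }\ |G\setminus S|\le H-3Q+2k\},\\
\mathcal U_5&=\{S:B\cup\{g^*\}\subseteq S\},\\
\mathcal U_6&=2^M.
\end{aligned}
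$$

**Three facts about the goods.**

(F1) *No subset of $B$ has value strictly between $Q-4\lambda$ and $Q$.* A subset with at least $b-1$ goods has value at least $Q$. Any smaller subset has value at most $2\lambda(b-2)(b+1)=Q-4\lambda$. This is the last gap in the classical coin problem for denominations $b$ and $b+1$.

(F2) *Every multiple of $2\lambda$ in $[Q,2Q]$ is the value of a subset of $B$.* Write it as $2\lambda(jb+c)$ with $0\le c\le b-1\le j\le2b$. Take $c$ goods from $B^+$ and $j-c$ from $B^-$.

(F3) *A set of at most $k$ goods not containing $g^*$ is worth at most $Q/4-14k$ to either additive agent.* Its value is at most $2k\lambda(b+1)$, whereas $Q/4=5k\lambda(b-1)$.

Suppose now that $X$ is EF$k$ and is not strictly Pareto dominated. Write $a_i=v_i(X_i)$ for $i=1,2$. Throughout, $K$ denotes a set of at most $k$ goods.

**Excluding tier 1.** If $X_0\in\mathcal U_1$, then $a_2\le H-k$, while $v_2(X_0\setminus K)\ge H$ for every $K$. This violates EF$k$.

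**A lower bound for agent 2.** We first check that $a_1<|A|$. If $X_0\in\mathcal U_2$, then $a_1\le J+Q$. Otherwise, agent 0's EF$k$ condition gives a set $K$ with $X_1\setminus K\notin\mathcal U_2$. Hence
$$v_1(X_1\cap(A\cup F))<J+9k, \tag{2}$$
and $a_1<J+9k+7Q$. In both cases, (1) gives $a_1<|A|$.

Give $A$ to agent 1, give $H+k$ goods of $F\cup G$ to agent 0, and give the rest to agent 2. Agents 0 and 1 strictly gain, so agent 2 cannot. Therefore
$$a_2\ge H-k,\qquad v_2(X_2\setminus G)\ge Q-3\lambda-k. \tag{3}$$

**Excluding tier 2.** We claim that $v_1(X_2)\ge Q-4k$. This is clear if $g^*\in X_2$ or if $X_2\cap B$ has value at least $Q$. Otherwise, (F1) and (3) give $|X_2\cap F|\ge\lambda-k$, so
$$v_1(X_2)\ge v_2(X_2\setminus G)+3|X_2\cap F|\ge Q-4k.$$
If $X_0\in\mathcal U_2$, it follows that $a_1\le(2J+Q)-(Q-4k)-(J+5k)=J-k$. But $v_1(X_0\setminus K)\ge J+k$ for every $K$, a contradiction. In particular, (2) holds.

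**Excluding tier 3.** If $X_0\in\mathcal U_3$, then $v_2(X_2\cap(B\cup F))\le Q/4$, and (3) forces $g^*\in X_2$. Thus $a_1\le(2J+Q)-2Q-(J-Q/4)=J-3Q/4$. By (F3), however, $v_1(X_0\setminus K)\ge J-Q/2$ for every $K$. This violates EF$k$.

**Excluding tiers 5 and 6.** Agent 0's EF$k$ condition gives a set $K$ with $X_2\setminus K\notin\mathcal U_1$. Hence
$$|X_2\cap(F\cup G)|<H+2k. \tag{4}$$
It follows that $a_2<H+2k+8Q<|F\cup G|$. If $X_0$ has tier 6, the allocation $(B\cup\{g^*\},A,F\cup G)$ therefore strictly dominates $X$.

If $X_0$ has tier 5, then (2) and (4) give $a_1<J+9k$ and $a_2<H+2k$. Give agent 2 the good $g^*$ and $H-3Q+2k$ goods of $G$. Give agent 0 the rest of $G$ and $J-Q-9k$ goods of $A$. Give everything else to agent 1. Agent 0 now has a bundle in $\mathcal U_4$, and the other two have utilities $J+9k$ and $H+2k$. Again all three strictly gain.

**Excluding tier 4.** This is the only remaining case. Put
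$$q=a_2-H\ge-k,\qquad R=(B\cup F\cup\{g^*\})\setminus X_1.$$
The two conditions defining $\mathcal U_4$ imply
$$a_1+v_1(R)\le J+2Q+9k,\qquad v_2(R)\ge3Q+q-2k. \tag{5}$$
Agent 1 values every good of $B\cup F$ at least as much as agent 2 does, so $v_1(R)\ge v_2(R)-Q$. Thus
$$a_1\le J-q+11k. \tag{6}$$
Agent 1's EF$k$ condition toward agent 0 gives $a_1\ge J-Q-10k$. Hence $q\le Q+21k$.

Let $z$ be the least multiple of $2\lambda$ satisfying $z\ge Q$ and $z>Q-3\lambda+q$. The bound on $q$ gives $z\le2Q$, so (F2) supplies $B'\subseteq B$ of value $z$. Give $G\cup B'$ to agent 2, give $J+5k$ goods of $A$ to agent 0, and give the rest to agent 1. Agent 2 obtains more than $H+q$, and agent 0 obtains a bundle in $\mathcal U_2$. Agent 1 cannot also strictly gain, so
$$a_1\ge J+Q-z-5k.$$
If $z>Q$, minimality gives $z\le Q+q-\lambda$. Then $a_1\ge J-q+15k$, contrary to (6). Hence $z=Q$ and $a_1\ge J-5k$.

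Now (5) gives $v_1(R)\le2Q+14k<v_2(R)$, which forces $g^*\in R$. Consequently,
$$v_2((B\cup F)\setminus X_1)\le v_1(R\setminus\{g^*\})\le14k.$$
Together with $a_1\ge J-5k$ and (F3), this shows that $X_1\setminus K\in\mathcal U_3$ for every $K\subseteq X_1$. Since $X_0$ has tier 4, agent 0 violates EF$k$. This completes the contradiction.

**Removing zero values.** We use the scaling perturbation of [18]. For $i=1,2$, replace $v_i$ by
$$\widehat v_i(S)=(m+1)v_i(S)+|S|. \tag{7}$$
These valuations are additive and strictly increasing, and they preserve every strict comparison under $v_i$. An allocation that is EF$k$ after the change was therefore EF$k$ before it, and its strict Pareto improvement remains one. ∎

**Remark 3.3 (More agents).** If zero additive values are allowed, EF$k$ and PO are incompatible with one submodular agent for every $n\ge3$. Add one good that agents 1 and 2 value at zero and that does not affect tiers. Then add $n-3$ additive agents who value only this good. In a PO allocation, the new agents hold no original good. The argument above applies with the new good left in place.

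## 4 Existence with at Most $n-2$ Shared Goods

We now let the additive agents split goods. The plan is to promise each additive agent $i$ a utility $\tau_i$, and to offer agent 0 every bundle compatible with these promises.

We choose the promises so that agent $i$ values the best bundle on offer at exactly $\tau_i$. We then show that the bundles of the additive agents are themselves on offer, up to one good. This single fact controls envy in every direction.

**Definition 4.1 (Menu).** For $u\in\mathbb R^I_{\ge0}$, the *menu* $\mathcal C(u)$ consists of all $s\in[0,1]^M$ for which there is a division $x$ satisfying
$$s+\sum_{i\in I}x_i\le\mathbf 1,\qquad v_i(x_i)\ge u_i\quad(i\in I).$$
It is compact and closed under decreasing coordinates. We call $u$ *feasible* if $\mathcal C(u)\ne\varnothing$.

**Lemma 4.2.** *There is a feasible $\tau$ such that*
$$\max_{s\in\mathcal C(\tau)}v_i(s)=\tau_i\qquad(i\in I). \tag{8}$$
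*Moreover, $\frac n{n-1}\tau$ is feasible, and $\tau_i\ge v_i(M)/n$ for every $i\in I$.*

*Proof.* The feasible vectors form a polytope $P$ that is downward closed in $\mathbb R^I_{\ge0}$. For $u\in P$, let $\sigma_i(u)=\max_{s\in\mathcal C(u)}v_i(s)$. This is the value of a linear program as a function of its right-hand side, so it is continuous on $P$.

Giving a maximizing bundle to agent $i$ shows that $u+\sigma_i(u)\mathbf e_i\in P$, where $\mathbf e_i$ is the $i$th unit vector. Averaging over $i$ gives $u+\sigma(u)/(n-1)\in P$. By downward closure, the map
$$u\longmapsto u+\frac{\sigma(u)-u}{n-1}$$
sends $P$ into itself. Brouwer's theorem gives a fixed point $\tau$. It satisfies (8), and the averaging step shows that $\frac n{n-1}\tau\in P$.

Scale a division attaining $\frac n{n-1}\tau$ by $(n-1)/n$. This shows that $\frac1n\mathbf 1\in\mathcal C(\tau)$, so (8) gives $\tau_i\ge v_i(M)/n$. ∎

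Fix such a vector $\tau$. By (8), for each $i\in I$ there is a division $y$ with
$$v_i(y_i)\ge2\tau_i,\qquad v_j(y_j)\ge\tau_j\quad(j\in I\setminus\{i\}). \tag{9}$$
To put a bundle of agent $i$ on the menu, we would like her double share in (9) to contain that bundle. The next lemma makes the necessary exchange. Its case $\varepsilon=0$ is akin to the submodularity of generalized flows [9]. The case $\varepsilon>0$ will allow rounding in Section 5.

**Lemma 4.3 (Exchange).** *Let $x,y$ be divisions, let $i\in I$, and let $\varepsilon\ge0$. There are divisions $x',y'$ such that:*

(a) $\sum_jx'_j\le\sum_jx_j$ *and* $x_i+\sum_jy'_j\le\mathbf 1$;

(b) $v_i(x'_i)+v_i(y'_i)=v_i(y_i)$;

(c) *for each $j\in I\setminus\{i\}$, either $x'_j\ge x_j$ or $v_j(x'_j)\ge v_j(x_j)+\varepsilon$;*

(d) *for each $j\in I\setminus\{i\}$, either $y'_j\ge x_j$ or $v_j(y'_j)\ge v_j(y_j)-\varepsilon$.*

*Proof.* Take $\psi\in[0,1]^I$ with $\psi_i=1$, and put $p=\sum_j\psi_jx_j\in[0,1]^M$. Define $x'_i=p\odot y_i$ and $y'_i=(\mathbf 1-p)\odot y_i$. For $j\ne i$, define
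$$x'_j=(1-\psi_j)x_j+p\odot y_j,\qquad y'_j=\psi_jx_j+(\mathbf 1-p)\odot y_j.$$
Property (b) is immediate. Property (a) follows from $\sum_jy_j\le\mathbf 1$ and the identities
$$\sum_jx'_j=\sum_jx_j-p+p\odot\sum_jy_j,\qquad x_i+\sum_jy'_j=p+(\mathbf 1-p)\odot\sum_jy_j.$$

We now choose $\psi$. For $j\ne i$, let $\Delta_j(\psi)=v_j(p\odot y_j)-\psi_jv_j(x_j)$. Then
$$v_j(x'_j)=v_j(x_j)+\Delta_j,\qquad v_j(y'_j)=v_j(y_j)-\Delta_j.$$
By Brouwer's theorem, the map
$$\psi_j\longmapsto\min\{1,\max\{0,\psi_j+\Delta_j(\psi)-\varepsilon\}\}\qquad(j\ne i)$$
has a fixed point. At this point, $\Delta_j<\varepsilon$ implies $\psi_j=0$, and hence $x'_j\ge x_j$. Likewise, $\Delta_j>\varepsilon$ implies $\psi_j=1$, and hence $y'_j\ge x_j$. This proves (c) and (d). ∎

**Lemma 4.4.** *Let $x$ be an efficient division with $v_j(x_j)\ge\tau_j$ for all $j\in I$. If $0\le t\le x_i$ and $v_i(t)\le\tau_i$, then $t\in\mathcal C(\tau)$.*

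*Proof.* Apply Lemma 4.3 with $\varepsilon=0$ and with $y$ as in (9). By (c), no agent other than $i$ is worse off in $x'$ than in $x$. Efficiency and (a) then give $v_i(x'_i)\le v_i(x_i)$. By (b),
$$v_i(x_i)+v_i(y'_i)\ge2\tau_i.$$
Give agent $i$ the bundle $x_i-t+y'_i$, which is worth at least $\tau_i$ to her. Give each other additive agent $j$ the bundle $y'_j$, which is worth at least $\tau_j$ by (d). By (a), these bundles leave $t$ unused. ∎

**Theorem 4.5.** *Every instance with one strictly increasing agent and $n-1$ additive agents has a PO shared allocation $(S,x)$ with at most $n-2$ shared goods such that:*

(i) *no additive agent envies any bundle, with fractions included;*

(ii) *$v_0(S)\ge v_0(W_j\setminus\{g\})$ for every $j\in I$ and every $g\in W_j$.*

*In particular, the shared allocation is EF1.*

*Proof.* Consider the shared allocations with $v_i(x_i)\ge\tau_i$ for all $i\in I$. They form a nonempty compact set. Choose one that maximizes $v_0(S)$ and, subject to this, maximizes $\prod_{i\in I}v_i(x_i)$. Every $\tau_i$ is positive, so a Pareto improvement would contradict this choice. Thus $(S,x)$ is PO and $x$ is efficient.

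**Sharing.** Every fractional allocation among $r$ additive agents can be replaced by one with at most $r-1$ shared goods in which nobody is worse off [16, Lemma 2.5]. Apply this to $x$ on $M\setminus S$. The result is still a maximizer, and it shares at most $n-2$ goods.

**Agent 0.** Let $g\in W_j$. If $v_j(x_j)-v_j(g)\ge\tau_j$, we could move $g$ to agent 0 and increase her utility. Therefore $v_j(W_j\setminus\{g\})<\tau_j$. Lemma 4.4 places $W_j\setminus\{g\}$ in $\mathcal C(\tau)$. Since $S$ is her most valuable set in this menu, (ii) follows.

**The additive agents.** By (8), no additive agent envies a bundle in $\mathcal C(\tau)$. In particular, none envies $S$.

Suppose that $v_i(x_j)>v_i(x_i)$ for some $i,j\in I$. Then $x_j\notin\mathcal C(\tau)$, so Lemma 4.4 gives $v_j(x_j)>\tau_j$. Transfer $\delta x_j$ from $j$ to $i$. For small $\delta>0$, all lower bounds still hold, and the product is multiplied by
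$$(1-\delta)\left(1+\delta\,\frac{v_i(x_j)}{v_i(x_i)}\right)>1.$$
This contradicts the choice of $x$. ∎

The theorem does not extend to two nonadditive agents: the eight-good instance of [18] is a counterexample. When agent 0 can also consume fractions, the same menu removes all envy.

**Theorem 4.6.** *Suppose that all goods are divisible, the agents in $I$ are additive, and $v_0:[0,1]^M\to\mathbb R$ is continuous and strictly increasing in every coordinate. Then an envy-free and PO allocation exists. In it, each $i\in I$ has utility exactly $\tau_i$, which does not depend on $v_0$.*

*Proof.* Let $s$ be any maximizer of $v_0$ on $\mathcal C(\tau)$. Let $x$ be any division of $\mathbf 1-s$ meeting the bounds $\tau$. If $v_i(x_i)>\tau_i$, a small multiple of $x_i$ could be added to $s$, contrary to maximality. Thus every such pair $(s,x)$ meets all the bounds with equality.

It follows that $(s,x)$ is PO and that $x$ is efficient. By Lemma 4.4, all $n$ bundles belong to $\mathcal C(\tau)$. Agent 0 is envy-free by her choice, and the others are envy-free by (8). ∎

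We next show that the amount of sharing in Theorem 4.5 cannot be reduced.

**Theorem 4.7.** *For all $n\ge3$ and $k\ge1$, there is an instance with one strictly increasing submodular agent and $n-1$ additive agents in which every EF$k$ and PO shared allocation has at least $n-2$ shared goods.*

*Proof.* **Construction.** Put $c=2k+n$, $d=c+k$, and $w=nd$. Let $E=\{g_2,\dots,g_{n-1}\}$. The good $g_j$ is worth $2w$ to agents 1 and $j$, and zero to the other additive agents. Write $\omega_i=v_i(E)/2$, so that $\omega_1=(n-2)w$ and $\omega_j=w$ for $j\ge2$.

Let $H=c+4\omega_1$. For each $i\in I$, add a set $D_i$ of $2H-2\omega_i$ goods. Each is worth one to agent $i$ and zero to the other additive agents. Thus $v_i(M)=2H$. Obtain $v_0$ from Lemma 3.2 using
$$
\begin{aligned}
\mathcal U_1&=\{S:|S\cap D_i|\ge H+k\text{ for some }i\},\\
\mathcal U_2&=\{S:|D_i\setminus S|\le H+c-\omega_i\text{ for all }i\},\\
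\mathcal U_3&=\{S:E\subseteq S\},\qquad \mathcal U_4=2^M.
\end{aligned}
$$

**The tier of agent 0.** Suppose that $(S,x)$ is EF$k$ and PO and has at most $n-3$ shared goods. If $S\in\mathcal U_1$, some agent $i$ has utility at most $H-k$, but values $S$ at least $H$ after any $k$ deletions. Hence $S\notin\mathcal U_1$.

Agent 0's EF$k$ condition now gives $|W_i\cap D_i|<H+2k$. Including shared goods, agent $i$ obtains less than $H+c$ from $D_i$. Consequently,
$$v_i(x_i)<H+c+2\omega_i\le|D_i|\qquad(i\in I). \tag{10}$$
If $S$ has tier 4, giving $E$ to agent 0 and $D_i$ to each $i$ is a Pareto improvement.

If $S$ has tier 3, every additive agent has utility below $H+c$. Give each $i$ exactly $H+c-\omega_i$ goods of $D_i$, together with half of every good in $E$ that she values. Her utility becomes $H+c$. The remaining goods form a member of $\mathcal U_2$, so giving them to agent 0 completes a Pareto improvement. Thus $S$ has tier 2.

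**The goods in $E$.** Suppose that $v_i(x_i)\le H-k$ for some $i$. Give agent 0 exactly $H+k$ goods of $D_i$. Give agent $i$ the rest of $D_i$ and all of $E$, and give $D_j$ to every other additive agent $j$. By (10), this is a Pareto improvement. Hence $v_i(x_i)>H-k$ for all $i$.

Since $S\in\mathcal U_2$, each agent $i$ must obtain more than $\omega_i-d$ from $E$. Each $j\ge2$ therefore obtains more than $w-d>0$ from $g_j$, which leaves agent 1 less than $w+d$ from that good. From any one good of $E$, agent 1 must then obtain more than
$$(n-2)w-d-(n-3)(w+d)=w-(n-2)d>0.$$
All $n-2$ goods of $E$ are shared, a contradiction. ∎

## 5 Existence without Sharing for Small Goods

We return to indivisible goods. Rounding the outcome of Theorem 4.5 need not preserve PO: a slight decrease in an additive agent's utility may make a better bundle available to agent 0. We therefore lower the promises and make the menu integral before she chooses.

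**Theorem 5.1.** *Suppose that $v_0$ is strictly increasing and that each additive agent satisfies $v_i(g)\le\varepsilon v_i(M)$ for all $g\in M$. There is a PO allocation $X$, without sharing, in which agent 0 envies nobody and*
$$v_i(X_i)\ge(1-2n^2\varepsilon)\,v_i(X_j)\qquad(i\in I,\ 0\le j\le n-1).$$
*If $\varepsilon=\rho/m$, this allocation is EF$\lceil2n^2\rho\rceil$.*

We use a standard rounding lemma [4, 17] and include its short proof.

**Lemma 5.2.** *Suppose that $v_i(g)\le\varepsilon$ for all $i\in I$ and $g\in M$. For every division $z$, there are disjoint sets $Z_i\subseteq\operatorname{supp}(z_i)$ with $v_i(Z_i)\ge v_i(z_i)-\varepsilon$. They can be chosen so that $Z_i$ contains every $g$ with $z_i(g)=1$.*

*Proof.* Arrange each $z_i$ in nonincreasing order of agent $i$'s values. Cut it into consecutive slots of mass one, with a possibly lighter last slot. Each good has total mass at most one, so Hall's theorem assigns to every full slot a distinct good that occurs in it.

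The good assigned to a slot is worth at least the whole next slot, and the first slot is worth at most $\varepsilon$. This gives the value bound. Finally, a good with $z_i(g)=1$ lies in no other agent's support and can be added to $Z_i$. ∎

*Proof of Theorem 5.1.* Rescale so that $v_i(M)=1$ for $i\in I$. If $2n^2\varepsilon\ge1$, give all goods to agent 0. Otherwise, take $\tau$ from Lemma 4.2 and put $f_i=\tau_i-2\varepsilon>0$.

Call an allocation *admissible* if each $i\in I$ has utility at least $f_i$. Such allocations exist by Lemma 5.2. Let $\mathcal M$ be the family of bundles that agent 0 receives in admissible allocations. It is closed under subsets.

Choose an admissible $X$ that maximizes $v_0(X_0)$ and then $\sum_{i\in I}v_i(X_i)$. This allocation is PO. By strict increase, no proper superset of $X_0$ belongs to $\mathcal M$.

**Every bundle belongs to $\mathcal M$.** Fix $i\in I$. Apply Lemma 4.3 with parameter $\varepsilon$ to $x=(X_j)_{j\in I}$ and a division $y$ satisfying (9). Round both $x'$ and $y'$ using Lemma 5.2.

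In both roundings, every $j\in I\setminus\{i\}$ receives at least $f_j$. In the first, (c) shows that she retains $X_j$ or receives at least $v_j(X_j)$. In the second, (d) shows that she retains $X_j$ or receives at least $\tau_j-2\varepsilon$.

By (a), the rounding of $x'$ uses no good of $X_0$. If $v_i(x'_i)\ge\tau_i$, it gives agent $i$ at least $f_i+\varepsilon$. She could then pass a good to agent 0, contradicting the maximality of $X_0$.

Hence $v_i(x'_i)<\tau_i$, and (b) gives $v_i(y'_i)>\tau_i$. The rounding of $y'$ therefore meets all the bounds $f$. By (a), it uses no good of $X_i$. Thus $X_i\in\mathcal M$, and agent 0 does not envy agent $i$.

**The additive agents.** Put $\gamma=2n\varepsilon$. Since $\tau_i\ge1/n$, we have $f\ge(1-\gamma)\tau$. Let $T\in\mathcal M$, and set $\theta=1/(1+(n-1)\gamma)$.

Mix an admissible allocation that gives $T$ to agent 0 with a division attaining $\frac n{n-1}\tau$, using weights $\theta$ and $1-\theta$. Since
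$$\theta(1-\gamma)+(1-\theta)\frac n{n-1}=1,$$
the mixture shows that $\theta\mathbf 1_T\in\mathcal C(\tau)$. By (8), $\theta v_i(T)\le\tau_i$. Therefore
$$v_i(X_i)\ge\frac{1-\gamma}{1+(n-1)\gamma}\,v_i(T)\ge(1-n\gamma)\,v_i(T).$$
Taking $T=X_j$ proves the stated inequality.

Finally, let $\varepsilon=\rho/m$ and $k=\lceil2n^2\rho\rceil$. Delete the $k$ goods of $X_j$ that agent $i$ values most, or all of $X_j$ if it is smaller. This removes at least a $2n^2\varepsilon$ fraction of its value, which proves EF$k$. ∎

For fixed $n$ and $\rho$, the envy bound is independent of the number of goods. Theorem 3.1 shows that it cannot also be independent of $\rho$.

## 6 NP-Hardness with Strictly Increasing Valuations

As in [18], a valuation is given by a polynomial-size description that permits evaluation in polynomial time. The reduction adds one tier to the counterexample. Agent 0 can fairly receive a bundle in this tier exactly when a given graph has a small vertex cover.

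**Theorem 6.1.** *Fix $k\ge1$. Consider three-agent instances with integer-valued, strictly increasing valuations, two additive and one submodular. It is NP-hard to distinguish instances that have an envy-free and PO allocation from instances in which every EF$k$ allocation is strictly Pareto dominated. In particular, deciding whether an EF1 and PO allocation exists is NP-hard for these instances.*

*Proof.* We reduce from Vertex Cover, with vertex set $V$ and budget $\kappa\ge0$. First add $|V|+1$ disjoint triangles, raising the budget by two for each. This preserves the answer. We may therefore assume that the graph contains a triangle and that $|V|<2\kappa$.

**Construction.** Use the goods of Section 3 with $L=1000Q$ and $J=\kappa L+Q$. By (1), $|A|\ge(2\kappa-1)L$. We can thus assign to each vertex its own block of $L$ goods from $A$.

Let $\mathcal U_0$ consist of the bundles that contain all blocks of some vertex cover. This family is closed under supersets. Membership is decided by checking whether the vertices whose blocks lie in the bundle cover all edges.

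Obtain $v_0$ from Lemma 3.2, placing $\mathcal U_0$ ahead of the six families of Section 3. Give agents 1 and 2 the valuations $\widehat v_1,\widehat v_2$ from (7). For fixed $k$, the construction takes polynomial time.

**Forward direction.** Suppose that there is a cover of size at most $\kappa$. Give its blocks to agent 0. Give agent 2 the set $G$ and a subset of $B$ of value $Q$, which exists by (F2). Give the rest to agent 1. In terms of the unperturbed valuations,
$$v_1(X_1)\ge J+Q>\tfrac12v_1(M),\qquad v_2(X_2)=H+3\lambda>\tfrac12v_2(M).$$

Choose a PO allocation $Y$ in which nobody is worse off than in $X$. Since (7) preserves strict comparisons, $v_i(Y_i)\ge v_i(X_i)>v_i(M)/2$ for $i=1,2$. For the same reason, neither additive agent envies anyone in $Y$.

Agent 0 still has a bundle in $\mathcal U_0$. Any two vertex covers share a vertex of the triangle, so no other bundle of $Y$ belongs to $\mathcal U_0$. Hence $Y$ is envy-free.

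**Reverse direction.** Suppose that every cover has more than $\kappa$ vertices, and let $X$ be EF$k$. It is then also EF$k$ for $v_0,v_1,v_2$.

If $X_0\in\mathcal U_0$, then $|X_0\cap A|\ge(\kappa+1)L=J+999Q$. Thus $v_1(X_1)<J$, while $v_1(X_0\setminus K)>J$ whenever $|K|\le k$. This violates EF$k$.

Hence $X_0\notin\mathcal U_0$. The proof of Theorem 3.1 used only one property of $v_0$: if $X_0$ lies in none of $\mathcal U_1,\dots,\mathcal U_j$, then agent 0 strictly prefers every member of $\mathcal U_j$ to $X_0$. This property still holds, so $X$ is strictly Pareto dominated. ∎

## 7 Conclusion

One strictly increasing submodular agent among additive agents is enough to make EF$k$ and PO incompatible, and to make their joint existence NP-hard to decide. Yet for any one strictly increasing agent, EF1 and PO are restored by letting the additive agents share $n-2$ goods, and this number is optimal in the shared model. For divisible goods and a continuous utility, the same menu gives exact envy-freeness.

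Three questions remain. Our thresholds come from a fixed-point theorem, and we do not know whether they can be computed in polynomial time. We also do not know the best dependence on $n$ in Theorem 5.1. Finally, our counterexample is large even for $k=1$, and the least number of goods that permits one is open.

## References

[1] E. R. Arunachaleswaran, S. Barman, and N. Rathi. Fair division with a secretive agent. In *AAAI*, 2019.

[2] X. Bei, S. Liu, and X. Lu. Fair division with subjective divisibility. In *WINE*, 2023.

[3] N. Benabbou, M. Chakraborty, A. Igarashi, and Y. Zick. Finding fair and efficient allocations for matroid rank valuations. *ACM Transactions on Economics and Computation*, 9, 2021.

[4] I. Bezáková and V. Dani. Allocating indivisible goods. *ACM SIGecom Exchanges*, 5(3), 2005.

[5] X. Bu and B. Tao. Fair and efficient allocations: Decision problems in the gap of polynomial hierarchy. arXiv:2609.31849, 2026.

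[6] E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 119(6), 2011.

[7] I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation*, 7(3), 2019.

[8] H. Chandramouleeswaran and P. Nimbhorkar. Approximate envy-freeness and Pareto optimality beyond additivity. arXiv:2607.18220, revised version, 2026.

[9] L. Fleischer. Data center scheduling, generalized flows, and submodularity. In *ANALCO*, 2010.

[10] F. Hüsseinov and N. Sagara. Existence of efficient envy-free allocations of a heterogeneous divisible commodity with nonadditive utilities. *Social Choice and Welfare*, 41, 2013.

[11] A. Igarashi. How to cut a discrete cake fairly. In *AAAI*, 2023.

[12] R. J. Lipton, E. Markakis, E. Mossel, and A. Saberi. On approximately fair allocations of indivisible goods. In *EC*, 2004.

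[13] S. Mackenzie and M. Suzuki. When one good is not enough: EF1 and Pareto optimality are not compatible for submodular valuations. arXiv:2607.17811, 2026.

[14] F. Maniquet. A strong incompatibility between efficiency and equity in non-convex economies. *Journal of Mathematical Economics*, 32, 1999.

[15] B. Plaut and T. Roughgarden. Almost envy-freeness with general valuations. *SIAM Journal on Discrete Mathematics*, 34(2), 2020.

[16] F. Sandomirskiy and E. Segal-Halevi. Efficient fair division with minimal sharing. *Operations Research*, 70(3), 2022. Numbering follows arXiv:1908.01669, September 2020 version.

[17] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62, 1993.

[18] N. Teh. Fair division with strictly increasing valuations: A tight threshold for two-agent EF1 and PO. arXiv:2607.23367, 2026.

[19] H. R. Varian. Equity, envy, and efficiency. *Journal of Economic Theory*, 9, 1974.

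[20] S. K. M. Wong, Y. Y. Yao, P. Bollmann, and H. C. Bürger. Axiomatization of qualitative belief structure. *IEEE Transactions on Systems, Man, and Cybernetics*, 21(4), 1991.

[21] D. R. Woodall. Dividing a cake fairly. *Journal of Mathematical Analysis and Applications*, 78, 1980.
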